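\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The optimal degree of rational bounds\\ for Fisher's exact test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-sided $p$-value of Fisher's exact test is a long sum. H\"am\"al\"ainen proposed to bound it by its first term times a simple function of the four counts. We determine how far this approach can be taken when the function is rational. Fix $\tau>0$ and let $L=\ln(1/\eps)$. As $\eps\to0$, the least degree that gives an upper bound with relative error $\eps$, for all positive dependencies with $\chi^2\geq\tau$ and all data sizes, is $\frac{2}{\pi^2}L\ln L+O(L)$. The lower bound also holds for the total degree of any finite list of formulas, however one chooses between them. Without a threshold, the data size matters: for small $\eps$ and $N\geq L^3$, the least degree of one formula for all data sets of at most $N$ rows is $\Theta(L\ln N)$. The results are asymptotic, and they concern the degree rather than the running time.
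\end{abstract}

\section{Introduction}

A search for dependency rules $X\rightarrow A$ applies a significance test to a very large number of $2\times2$ tables. Let the counts of such a table be $a=m(XA)$, $b=m(X\neg A)$, $c=m(\neg XA)$ and $d=m(\neg X\neg A)$. For a positive dependency, Fisher's $p$-value is
$$p_F=p_0+\dots+p_J,\qquad p_i=\binom{a+b}{a+i}\binom{c+d}{d+i}\Big/\binom{n}{a+c},$$
where $n=a+b+c+d$ and $J=\min\{b,c\}$. One term is cheap to compute, but there can be many terms. If $J=0$, there is nothing to approximate. Therefore a \emph{table} will always mean four positive integers with $ad>bc$.

H\"am\"al\"ainen \cite{ham14,ham16} avoids the long sum by comparing it with a geometric series. The simplest bound in \cite{ham14} is
$$ub1=p_0\,\frac{ad}{ad-bc}.$$
The tighter ones keep $l$ terms and bound the others by a geometric series. When that series is extended to infinity, the result is $p_0$ times a rational function of the counts, of degree at most $2l+2$. We call any upper bound $p_0R(a,b,c,d)$ with a rational $R$ a \emph{rational bound}. The degree of $R$ limits how short the formula can be: an expression built from real constants and $+,-,\times,\div$ must mention the counts at least $\deg R$ times.

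A recent account of exact tests \cite{abraham} still refers to these bounds as the certified bounds for $2\times2$ tables. More is known about the binomial distribution. There, McKay \cite{mckay} estimates the tail through the Gaussian Mills ratio, and Zhu, Li and Hayashi \cite{zhu} determine the ratio of the tail to its first term within a factor of two, using square roots. Rational bounds for the Mills ratio itself go back to Laplace; see \cite{gasull}. These works give particular formulas. We are not aware of a lower bound that applies to all rational bounds for $p_F$.

In this paper, we find the optimal trade-off between degree and accuracy. Let $k(\eps,\tau)$ be the least degree of a rational function $R$ such that
$$p_F\leq p_0R\leq(1+\eps)p_F\quad\text{for all tables with }\chi^2\geq\tau.$$
We show that for every fixed $\tau>0$, as $\eps\to0$,
$$k(\eps,\tau)=\frac{2}{\pi^2}\,\ln\frac1\eps\,\ln\ln\frac1\eps+O\Big(\ln\frac1\eps\Big).$$
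Thus one rational formula can have any prescribed accuracy on all these tables, however large or skewed they are. The best error at degree $k$ is $\exp(-(\pi^2/2+o(1))k/\ln k)$, so geometric convergence is impossible. Dividing the tables into cases, with one formula for each, does not reduce the leading term of the total degree. We also find the order of the optimal degree when the data size is bounded.

The idea is that, near independence, $p_F/p_0$ is very close to $E_0+E_1\sqrt{x}$. Here $E_0$ and $E_1$ are rational functions of low degree, and $x$ is a variant of $\chi^2$ of degree four. Almost all of the degree is spent on the square root. The tools for one variable are classical. Rational approximation of the square root goes back to Zolotarev, and we use Newman's product with geometric nodes \cite{newman}. Our lower bound adapts the interpolation argument for Markov functions; see Gonchar \cite{gonchar}. The splitting into two parts is in the spirit of Temme's uniform expansions \cite{temme}. Our contribution is to solve the problem in four integer variables, with the same constant in both directions.

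Section \ref{seclower} proves the lower bound and Section \ref{secupper} constructs bounds that attain it. Section \ref{seceval} evaluates the effect of the data size, and Section \ref{secconcl} concludes. The notations are collected in Table \ref{notations}. The degree of a rational function is the larger of the total degrees of its numerator and denominator, and all coefficients are real. The constants in $O$, $\Theta$ and $\asymp$ are absolute, except that they may depend on $\tau$ when $\tau$ is said to be fixed. ``Large $L$'' means that $L$ exceeds an absolute constant.

\begin{table}
\caption{Notations.}
\label{notations}
\begin{center}
\small
\begin{tabular}{ll}
$\eps$, $L=\ln(1/\eps)$ & relative error and precision\\
$t_i=p_i/p_0$, $S=p_F/p_0$ & normalized terms and their sum\\
$D=ad-bc$ & determinant of the table\\
$\theta=bc/(ad)$, $w=1-\theta$ & inverse odds ratio; $ub1=p_0/w$\\
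$h=1/a+1/b+1/c+1/d$ & estimated variance of the log odds ratio\\
$\chi^2=\frac{nD^2}{(a+b)(c+d)(a+c)(b+d)}$ & Pearson's measure\\
$x=w^2/(\theta h)$, $z=\sqrt x$ & a variant of $\chi^2$ and its square root\\
\end{tabular}
\end{center}
\end{table}

\section{Lower bounds}
\label{seclower}

We begin with some identities. The ratio of consecutive terms is
\begin{equation}\label{ratio}
q_j=\frac{t_j}{t_{j-1}}=(1-w)\,\frac{(1-\frac{j-1}{b})(1-\frac{j-1}{c})}{(1+\frac ja)(1+\frac jd)}.
\end{equation}
The product of the four margins is $(an-D)(dn-D)=n\,abcd\,h+D^2$. Hence
\begin{equation}\label{xchi}
x=\frac{D^2}{abc+abd+acd+bcd},\qquad \frac1{\chi^2}=\frac1x+\frac1n .
\end{equation}
The constant $\pi^2$ will come from the function
$$g(t)=\ln\coth\frac{|t|}{2}=2\sum_{r=1,3,5,\dots}\frac{e^{-r|t|}}{r}.$$
For $y,y'>0$ we have $|y-y'|/(y+y')=e^{-g(\ln y-\ln y')}$. On $t>0$ the function $g$ decreases, and the series gives
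\begin{equation}\label{gfacts}
\int_0^\infty g=\frac{\pi^2}{4},\qquad g(t)\geq2e^{-t},\qquad \int_t^\infty g\leq g(t).
\end{equation}

The first lemma limits the number of separated points at which an odd rational function can be close to a Poisson integral
$$\Po\psi(y)=\frac1\pi\int_{-\infty}^\infty\frac{y\,\psi(t)}{y^2+t^2}\,dt .$$

\begin{lemma}\label{poisson}
Let $\psi:\mathbb R\to[0,1]$ be even and continuous, let $0<\eta<1$, and put $\Psi=\max\{\psi,\eta\}$. Let $\rho$ be an odd rational function of degree at most $\nu$. Suppose that $|\rho(y_j)-\Po\psi(y_j)|\leq\eta$ at $\nu+1$ points $y_j>0$ whose logarithms are at least $\kappa>0$ apart. Then, with $B_j=\prod_{i\neq j}|y_i-y_j|/(y_i+y_j)$,
$$\min_j\,B_j\exp\big(\Po[\ln\Psi](y_j)\big)\leq2\eta\,(1+2\pi/\kappa).$$
\end{lemma}

\begin{proof}
Write $\rho=P/Q$ in lowest terms. One of $P,Q$ is even and the other is odd. So $Q(y)^2$ and $P(y)Q(y)/y$ are polynomials in $y^2$, of degrees at most $\nu$ and $\nu-1$. Put
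$$\gamma_j=\frac{Q(y_j)^2}{\prod_{i\neq j}(y_i^2-y_j^2)},\qquad \Gamma=\sum_j\frac{|\gamma_j|}{y_j}>0,\qquad f(s)=\frac{Q(s)}{\prod_j(s+y_j)}.$$
A divided difference of order $\nu$ annihilates the second polynomial, so
$\sum_j\gamma_j\rho(y_j)/y_j=0$. Partial fractions give $|f(\ii t)|^2=\pm\sum_j\gamma_j/(y_j^2+t^2)$, with a sign that does not depend on $t$. Therefore $\int|f(\ii t)|^2dt\leq\pi\Gamma$ and
$$\int|f(\ii t)|^2\psi(t)\,dt=\pm\pi\sum_j\frac{\gamma_j}{y_j}\big(\Po\psi(y_j)-\rho(y_j)\big)\leq\pi\eta\Gamma .$$
Since $\Psi\leq\psi+\eta$, we get $\int|f(\ii t)|^2\Psi(t)\,dt\leq2\pi\eta\Gamma$.

We use two standard facts about the right half-plane \cite[Ch.~11]{duren}. First, there is a bounded analytic (outer) function $\Omega$ with $|\Omega(\ii t)|^2=\Psi(t)$ almost everywhere and $\ln|\Omega(y)|^2=\Po[\ln\Psi](y)$. Second, in the Hardy space $H^2$, with squared norm $\int|\cdot|^2dt$ on the imaginary axis, the reproducing kernel at $y>0$ is $1/(2\pi(s+y))$.

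The normalized kernels at the points $y_j$ have the Gram matrix
$$\frac{2\sqrt{y_iy_j}}{y_i+y_j}=\operatorname{sech}\frac{\ln y_i-\ln y_j}{2}.$$
Its row sums, and hence its norm, are at most $1+\frac2\kappa\int_0^\infty\operatorname{sech}(t/2)\,dt=1+2\pi/\kappa$. Since $f\Omega\in H^2$, it follows that
$$\sum_j4\pi y_j\,|f(y_j)\Omega(y_j)|^2\leq(1+2\pi/\kappa)\,2\pi\eta\Gamma .$$
Finally, $f(y_j)^2=|\gamma_j|B_j/(4y_j^2)$, so the left side is at least $\pi\Gamma\min_jB_j|\Omega(y_j)|^2$.
\end{proof}

The following theorem allows errors in both directions. It also allows several formulas, with no restriction on the rule that selects one of them.

\begin{theorem}\label{lower}
Let $L\geq10$ and $\tau>0$. Let $R_1,\dots,R_s$ be rational functions of the counts. Suppose that for each table with $\chi^2\geq\tau$, some $R_i$ is defined and satisfies $|p_0R_i-p_F|\leq\eps p_F$. Then
$$\sum_{i=1}^s\deg R_i\geq\frac{2}{\pi^2}\big(L-\ln(3L)\big)\ln\frac{L}{36\tau}.$$
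\end{theorem}

\begin{proof}
\emph{The test tables.} We may assume that no $R_i$ is zero. Split all numerators and denominators into homogeneous components. Write each nonzero component as a power of $D$ times a cofactor that is not divisible by $D$. The polynomial $D$ is irreducible, and its zero set is parametrized by $(u_1v_1,u_1v_2,u_2v_1,u_2v_2)$. Hence each cofactor becomes a nonzero polynomial in these parameters. We can thus choose positive integers $(a_0,b_0,c_0,d_0)$ with $a_0d_0=b_0c_0$ at which no cofactor vanishes. Let $h_0$ be the value of $h$ at this point. For $y>0$, put $v=ya_0\sqrt{h_0}$ and consider the tables
\begin{equation}\label{test}
\big(m^2a_0+\lceil mv\rceil,\ m^2b_0,\ m^2c_0,\ m^2d_0\big),\qquad m\to\infty .
\end{equation}
Here $D\sim m^3d_0v$, $h\sim h_0/m^2$ and $w\sim y\sqrt h$, and so $\chi^2\to y^2$. By \eqref{ratio}, $t_i\to e^{-yu-u^2/2}$ when $i=\lfloor u/\sqrt h\rfloor$, and always $t_i\leq e^{-wi}$. Dominated convergence gives
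\begin{equation}\label{mills}
\sqrt h\,S\to\int_0^\infty e^{-yu-u^2/2}\,du=\sqrt{\pi/2}\;\Po\psi(y),\qquad \psi(t)=e^{-t^2/2}.
\end{equation}
The equality follows from $y/(y^2+t^2)=\int_0^\infty e^{-yu}\cos(tu)\,du$.

\emph{The limit of one formula.} Let $R=P/Q$ be one of the formulas, of degree $k$. Suppose that the component of $P$ of degree $l$ is nonzero and contains exactly $j_l$ factors $D$. Then $j_l\leq k/2$, and on \eqref{test} this component is asymptotic to a nonzero constant times $m^{2l-j_l}y^{j_l}$. Let $\alpha=\max_l(2l-j_l)$. The components that attain the maximum have distinct exponents $j_l$, all with the parity of $\alpha$. So $m^{-\alpha}P\to P^*(y)$, where $P^*$ is a nonzero polynomial of degree at most $k/2$ with the parity of $\alpha$. Similarly $m^{-\beta}Q\to Q^*(y)$. Except at the finitely many zeros of $P^*Q^*$, we obtain
$$\frac RS\sim m^{\alpha-\beta-1}\frac{\rho(y)}{\Po\psi(y)},\qquad \rho=\sqrt{\frac{2h_0}{\pi}}\,\frac{P^*}{Q^*}.$$
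Say that $R$ \emph{serves} such a point $y$ if $|R/S-1|\leq\eps$ for infinitely many $m$. In this case $\alpha-\beta=1$. Hence $\rho$ is odd, and $|\rho(y)-\Po\psi(y)|\leq\eps$.

\emph{Counting points.} Let $\kappa=\pi^2/(2(L-\ln(3L)))$. For $L\geq10$ we have $\kappa\leq7.5/L$ and $e^\kappa-1\leq12/L$. Choose $0<Z\leq\sqrt L/6$ so that no point $Ze^{-j\kappa}$, $j\geq0$, is exceptional for any formula. This excludes only countably many $Z$. At least $\ln(Z/\sqrt\tau)/\kappa$ of these points exceed $\sqrt\tau$, and each of those is served by some formula.

Suppose that a formula of degree $k$ serves $\lfloor k/2\rfloor+1$ of the points. We apply Lemma \ref{poisson} to them with $\eta=\eps$. The product $B$ that belongs to $y=Ze^{-j\kappa}$ only decreases if we include all the other points of the sequence. So, by \eqref{gfacts},
$$\ln B\geq-2\sum_{r\geq1}g(r\kappa)+\sum_{r>j}g(r\kappa)\geq-\frac{\pi^2}{2\kappa}+\frac{2y}{Z(e^\kappa-1)}\geq\ln(3L\eps)+y\sqrt L .$$
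Moreover, $\ln\Psi(t)=-\min\{t^2/2,L\}$, and therefore
$$\Po[\ln\Psi](y)\geq-\frac y\pi\int_{-\infty}^\infty\min\Big\{\frac12,\frac L{t^2}\Big\}dt=-\frac{2\sqrt2}{\pi}\,y\sqrt L\geq-y\sqrt L .$$
The lemma gives $3L\eps\leq2\eps(1+2\pi/\kappa)\leq8L\eps/\pi$, which is false.

Hence each $R_i$ serves at most $\frac12\deg R_i$ points, and $\sum_i\deg R_i\geq\ln(Z^2/\tau)/\kappa$. It remains to let $Z\to\sqrt L/6$.
\end{proof}

Letting $\tau\to0$, we see that for $L\geq10$ no finite list of rational formulas works for all positive dependencies. Some threshold is therefore necessary.

\section{Upper bounds}
\label{secupper}

The lower bound used only tables close to the normal limit. We now show that all the other tables can be covered at a cost of lower order. Let $G(I)=\sum_{0\leq i<I}t_i$, where $t_i=0$ for $i>J$. The first lemma tells how many terms matter.

\begin{lemma}\label{tail}
For every table and every integer $I\geq2$,
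$$0\leq S-G(I)\leq S\exp\big(-\tfrac1{12}\min\{I,\,wI+hI^2\}\big).$$
In addition, $S\geq1/(8(w+\sqrt h))$ and $S\asymp1+\min\{1,z\}/w$.
\end{lemma}

\begin{proof}
The ratios $q_1,\dots,q_J$ decrease, so $t_{I+i}\leq t_It_i$ and $S-G(I)\leq t_IS$. We may assume that $I\leq J$. By \eqref{ratio}, $q_{j+1}\leq1/(1+w+jh)$ for $0\leq j<I$. At least $I/3$ of these indices satisfy $j\geq I/2$, so $t_I\leq(1+w+hI/2)^{-I/3}$. The first claim follows from $\ln(1+u)\geq\frac12\min\{1,u\}$.

Put $\mu=w+\sqrt h$. For $0\leq i\leq1/(4\mu)$ we have $i\leq J$, and \eqref{ratio} gives $t_i\geq1-wi-hi^2\geq\frac12$. Thus $S\geq\max\{1,1/(8\mu)\}$. The first claim with $I=\lceil24(1+1/\mu)\rceil$ gives $(1-1/e)S\leq G(I)\leq I$. So $S\asymp1+1/\mu$. If $w\leq\frac12$, then $\sqrt h\asymp w/z$, which gives the last claim. If $w>\frac12$, both of its sides are of order one.
\end{proof}

Next, we replace the partial sum by a polynomial in the number of terms. Its degree does not depend on the table, and it can be evaluated at a number of terms that is negative or not an integer.

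\begin{lemma}\label{poly}
There is an absolute constant $C_0\geq72$ with the following property. For each $L\geq1$ there is a polynomial $F(T)$ in $T,w,1/a,1/b,1/c,1/d$, of total degree $O(L)$, such that whenever a table and a real number $T$ satisfy
\begin{equation}\label{adm}
T\geq C_0L,\qquad 144L\leq wT+hT^2\leq10^5L,
\end{equation}
we have
$$|F(T)-S|=O(\eps^2S),\qquad |F(-T)|=O(L^3e^{4wT}S).$$
If $T$ is also an integer, then $\max\{F(-T),0\}=O(\eps^2S)$.
\end{lemma}

\begin{proof}
If $C_0$ is large, \eqref{adm} gives $w+2hT\leq\frac16$. In particular, $2T$ is smaller than every count. For negative integers $i,I\geq-2T$, define
$$t_i=\prod_{j=i+1}^0q_j^{-1},\qquad G(I)=-\sum_{I\leq i<0}t_i,$$
with $q_j$ given by the right side of \eqref{ratio}. Since $q_j\geq\theta$ for these $j$,
\begin{equation}\label{neg}
-2Te^{4wT}\leq G(I)\leq0\qquad(-2T\leq I\leq0).
\end{equation}

Multiply each of $w,1/a,1/b,1/c,1/d$ in \eqref{ratio} by a complex variable $\zeta$. This defines functions $q_j(\zeta)$ and $t_i(\zeta)$, with $t_i(1)=t_i$. Let $|i|\leq2T$ and $|\zeta|\leq e$. All five factors of each $q_j(\zeta)$ that occurs in $t_i(\zeta)$ are within $\frac12$ of one. So $t_i(\zeta)$ is analytic, and
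$$|\log t_i(\zeta)|\leq2T\cdot6(w+2hT)\leq C_1L,\qquad C_1=24\cdot10^5 .$$
By Cauchy's estimate, the Taylor polynomial of $t_i(\zeta)$ of order $K=\lceil(C_1+3)L\rceil$, evaluated at $\zeta=1$, is within $\eps^3$ of $t_i$. Denote this value by $\tilde t(i)$.

For $r\geq1$, the coefficient of $\zeta^r$ in $\log q_j(\zeta)$ is a polynomial of degree at most $r$ in $j$, and it is homogeneous of degree $r$ in $w,1/a,\dots,1/d$. Summation over $j$ gives a polynomial of degree at most $r+1\leq2r$ in $i$, the same one for both signs of $i$. After exponentiation, the coefficient of $\zeta^r$ still has degree at most $2r$ in $i$ and degree $r$ in the other variables. So $\tilde t$ is a polynomial of total degree at most $3K$.

Let $F$ be the polynomial with $F(0)=0$ and $F(i+1)-F(i)=\tilde t(i)$. By \eqref{adm} and Lemma \ref{tail}, $T=O(L/(w+\sqrt h))=O(LS)$. Hence
\begin{equation}\label{FG}
|F(I)-G(I)|\leq2T\eps^3=O(L\eps^3S)\quad\text{for integers }|I|\leq2T.
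\end{equation}
Together with \eqref{neg}, this proves the last claim. For integers $I\in[T/2,2T]$, both $I$ and $wI+hI^2$ are at least $36L$. Lemma \ref{tail} and \eqref{FG} then give $|F(I)-S|=O(L\eps^3S)$.

It remains to pass to real arguments. A polynomial $f$ of degree at most $2m$ satisfies
$$|f(s)|\leq(2m+1)(m+1)\max_{I\in\mathbb Z,\ |I-\lfloor s\rfloor|\leq m}|f(I)|,$$
because each Lagrange basis polynomial has a numerator of modulus at most $m!\,(m+1)!$ at $s$, and a denominator of modulus at least $(m!)^2$. Take $m=K+1$. Since $K$ does not depend on $C_0$, we can choose $C_0$ so that $m+1\leq T/2$. Now apply the inequality to $F-S$ at $T$, and to $F$ at $-T$, using \eqref{neg}, \eqref{FG} and $L^3\eps=O(1)$.
\end{proof}

For weak dependencies, the appropriate $T$ contains the factor $z=\sqrt x$. The next lemma removes it. It is Newman's construction \cite{newman}, with repeated nodes at both ends.

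\begin{lemma}\label{root}
For large $L$ and $0<\tau\leq L$, there is a rational function $r$ of degree at most $\frac1{2\pi^2}(L+7\ln L)\ln(L/\tau)+O(L)$ such that $|r(y^2)|\leq2y$ for $y\geq\sqrt\tau$, and
$$|r(y^2)-y|\leq16L^{-5}\eps\,e^{-48y\sqrt L}\,y\qquad\text{for }\sqrt\tau\leq y\leq\sqrt{2L}.$$
\end{lemma}

\begin{proof}
Let $\kappa=\pi^2/(2(L+7\ln L))$ and $s_j=\sqrt{2L}\,e^{-j\kappa}$ for $j\in\mathbb Z$. Take as nodes $s_0,s_1,\dots$, up to the first one that is at most $\sqrt\tau$. Add $\lceil1/\kappa\rceil$ copies of each of the two extreme nodes. Finally, add $\lceil35L\rceil$ or $\lceil35L\rceil+1$ further copies of $s_0$, so that the total number $\nu$ of nodes is even. Then $\nu\leq\ln(L/\tau)/(2\kappa)+O(L)$. Let $f(y)=\prod(s+y)$ over all nodes $s$, and put
$$\Pi(y)=\frac{f(-y)}{f(y)},\qquad r(y^2)=y\,\frac{f(y)-f(-y)}{f(y)+f(-y)}=y\,\frac{1-\Pi(y)}{1+\Pi(y)} .$$
This defines a rational function $r$ of degree at most $\nu/2$.

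Let $\sqrt\tau\leq y\leq s_0$. We may assume that $y$ is not a node. Then $-\ln|\Pi(y)|$ is the sum of $g(\ln y-\ln s)$ over the nodes. The same sum over the whole sequence $(s_j)_{j\in\mathbb Z}$ is at least
$$2\sum_{j\geq1}g(j\kappa)\geq\frac2\kappa\int_\kappa^\infty g\geq\frac{\pi^2}{2\kappa}-2\ln\frac{3e}{\kappa}\geq L+5\ln L-\ln4 .$$
Here we used $g(t)\leq\ln(3/t)$ on $(0,1]$, and $3e/\kappa\leq2L$. With $t=\ln(s_0/y)$, the omitted points above $s_0$ contribute at most $\kappa^{-1}\int_t^\infty g\leq g(t)/\kappa$. The $\lceil1/\kappa\rceil$ copies of $s_0$ make up for this. The same argument applies at the lower end.

Each of the final copies multiplies $|\Pi(y)|$ by $(s_0-y)/(s_0+y)\leq e^{-2y/s_0}$. Altogether, $|\Pi(y)|\leq4L^{-5}\eps e^{-48y\sqrt L}$, and $|r(y^2)-y|\leq4|\Pi(y)|y\leq y$. For $y>s_0$ we have $0<\Pi(y)<1$, because $\nu$ is even, and so $0<r(y^2)<y$.
\end{proof}

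\begin{theorem}\label{upper}
For large $L$ and all $0<\tau\leq L$,
$$k(\eps,\tau)\leq\frac2{\pi^2}(L+8\ln L)\ln\frac L\tau+O(L).$$
\end{theorem}

\begin{proof}
Consider a table with $\chi^2\geq\tau$. By \eqref{xchi}, $x\geq\tau$. Put $u=C_0^2(w+hL)$. We first construct three rational functions $R_j$, such that $|R_j-S|\leq\eps S/8$ in region $j$. Then we join them into one.

\emph{Region 1: $u\geq\frac12$.} Let $R_1=G(I)$ with $I=\lceil72C_0^2L\rceil$. This is the rational function $\sum_{i<I}q_1\cdots q_i$ of degree at most $2I$; the expression is valid also for $I>J$, because $q_{J+1}=0$. In this region $wI+hI^2\geq I(w+hL)\geq36L$, so the error is at most $\eps^3S$ by Lemma \ref{tail}.

\emph{Region 2: $u\leq2$ and $x\geq L/2$.} Let $R_2=F(T)$ with $T=144L/w$. Its degree is $O(L)$. In this region $\theta\geq\frac12$, $T\geq C_0L$ and $hT^2=144^2L^2/(\theta x)\leq82944L$. So \eqref{adm} holds, and the error is $O(\eps^2S)$.

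\emph{Region 3: $u\leq2$ and $x\leq2L$.} Now let
$$T=\frac{12z\sqrt L}{w}=12\sqrt{\frac{L}{\theta h}} .$$
Separating the even and odd powers of $T$, we can write $F(\pm T)=E_0\pm E_1z$, where $E_0$ and $E_1$ are rational functions of the counts of degree $O(L)$. Define $R_3=E_0+E_1r(x)$, with $r$ from Lemma \ref{root}. In this region $T\geq C_0L$, $144L\leq hT^2\leq288L$ and $wT=12z\sqrt L\leq17L$. So \eqref{adm} holds, and Lemma \ref{poly} gives
\begin{equation}\label{Ebound}
|E_0|+|E_1z|=\max_\pm|F(\pm T)|=O(L^3e^{48z\sqrt L}S).
\end{equation}
By Lemma \ref{root},
$$|R_3-S|\leq|F(T)-S|+|E_1|\,|r(x)-z|=O\big((\eps^2+L^{-2}\eps)S\big).$$

\emph{Joining the regions.} We first need a rough rational estimate of $S$. Let $j_0\geq0$ be the least integer with $4^{-j_0}\leq\tau$, and put
$$U=1+\frac1w\sum_{j=0}^{j_0}\frac{2^{-j}x}{x+4^{-j}} .$$
The $j$th summand is within a factor two of $\min\{2^{-j},2^jx\}$. For $x\geq\tau$ the sum is therefore of order $\min\{1,z\}$, and $U\asymp S$ by Lemma \ref{tail}. The degree of $U$ is $O(1+\ln(L/\tau))$.

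Let $\phi(t)=1/(1+t^M)$, where the integer $M\geq2$ is chosen below, and put
$$\omega_1=1-\phi(u),\qquad\omega_2=\phi(u)\big(1-\phi(x/L)\big),\qquad\omega_3=\phi(u)\phi(x/L).$$
These weights are positive, their sum is one, and $\omega_j\leq2^{-M}$ outside region $j$. Let $V_1=R_1^2$, $V_2=R_2^2$ and $V_3=8(E_0^2+E_1^2x)$. Since $|r(x)|\leq2z$, we have $R_j^2\leq V_j$ both inside and outside region $j$. Define
$$W_j=\frac{\omega_j}{1+V_j/U^2},\qquad R=\frac{W_1R_1+W_2R_2+W_3R_3}{W_1+W_2+W_3}.$$

The largest $\omega_j$ is at least $\frac13$, so the table lies in the corresponding region. There $V_j/U^2\leq e^{O(L)}$; for $j=3$ this follows from \eqref{Ebound}. Hence $\sum_jW_j\geq e^{-O(L)}$, with a constant that does not depend on $M$. On the other hand, if the table is outside region $j$, then
$$W_j|R_j-S|\leq2^{-M}\,\frac{|R_j|+S}{1+R_j^2/U^2}\leq2^{-M}(U/2+S)=O(2^{-M}S).$$
So a suitable $M=O(L)$ gives $|R-S|\leq\eps S/4$. Consequently $R/(1-\eps/4)$ lies between $S$ and $(1+\eps)S$.

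The weights do not contain $r$. Therefore $R=H_0+H_1r(x)$, where $H_0$ and $H_1$ have degree $O(L+\ln(L/\tau))$. By \eqref{xchi}, $r(x)$ has degree at most $4\deg r$ in the counts. Adding these degrees gives the claim.
\end{proof}

Theorems \ref{lower} and \ref{upper} together give the main result.

\begin{corollary}\label{main}
For fixed $\tau>0$ and $\eps\to0$,
$$k(\eps,\tau)=\frac2{\pi^2}L\ln L+O(L).$$
The same formula holds for the least total degree of a list as in Theorem \ref{lower}. As $k\to\infty$, the optimal worst-case relative error of rational bounds of degree at most $k$, on the tables with $\chi^2\geq\tau$, is
$$\exp\Big(-\Big(\frac{\pi^2}2+o(1)\Big)\frac{k}{\ln k}\Big).$$
\end{corollary}

The factor $\ln L$ is due to the square root alone. If $z$ is allowed as a fifth variable, we can replace $r(x)$ by $z$ in the proof, and degree $O(L)$ suffices for fixed $\tau$.

\section{Evaluation}
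\label{seceval}

We first compare the new bounds with the geometric ones. For balanced data and $p_F\approx0.05$, the tables of \cite{ham14} show that the bound $ub3$ exceeds $p_F$ by about $8\%$ when $n=1000$, and by about $18\%$ when $n=10000$. No fixed number $l$ of exact terms removes this effect. On the tables \eqref{test} we have $t_l\to1$, $1-q_{l+1}\sim w\to0$ and $q_{l+1}^{J-l+1}\to0$. So the geometric bound is asymptotic to $ub1$, whether or not the series is extended to infinity. By \eqref{mills}, the limit of $ub1/p_F$ is greater than one. In contrast, the error in Theorem \ref{upper} is at most $\eps$ for every $n$.

Since Theorem \ref{lower} uses arbitrarily large tables, one may ask whether bounded data sets are much easier. The next theorem answers this for a single formula, using tables in which all four margins are equal. We read $L/0$ as $\infty$.

\begin{theorem}\label{finite}
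Let $L$ be large, $\tau\geq0$, $N\geq1$ and $\Lambda=\min\{L/\tau,\,N/L^2\}$. If a rational function $R$ satisfies $|p_0R-p_F|\leq\eps p_F$ for all tables with $\chi^2\geq\tau$ and $n\leq N$, then
$$\deg R\geq\frac{L}{32}\ln\Lambda-O(L).$$
\end{theorem}

\begin{proof}
We may assume that $\Lambda\geq2$, so that $\tau\leq L\leq\sqrt N$. Put $\Delta=\lfloor\sqrt{\tau N}\rfloor+1$ and $m_0=\frac13\sqrt{N/\Lambda}\geq L/3$. For integers $m\in[m_0,m_0\sqrt\Lambda]$, consider the tables
$$(m^2+\Delta,\ m^2,\ m^2,\ m^2+\Delta).$$
They have $n\leq\frac49N+2N^{3/4}+2\leq N$ and $\chi^2=4\Delta^2/n\geq\tau$. Moreover,
$$\frac2{m^2}\leq h\leq\frac4{m^2},\qquad w\leq\frac{2\Delta}{m^2},\qquad\frac\Delta m\leq3\sqrt{\tau\Lambda}+1\leq4\sqrt L .$$
So the integer $T=\lceil9\sqrt L\rceil m$ satisfies $162L\leq hT^2\leq400L$, $wT\leq80L$ and $T\geq3L^{3/2}$. Thus \eqref{adm} holds.

On these tables, $F_\pm=F(\pm T)$ are rational functions of $m$ of degree $O(L)$, and the substitution $m\mapsto-m$ exchanges them. By Lemma \ref{poly}, $|F_+-S|\leq\eps S$ and $F_-\leq\eps S$. The restriction of $R$ is an even function of $m$. Therefore
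$$\rho(m)=\frac{2R-F_+-F_-}{F_+-F_-}$$
is odd, its degree is at most $2\deg R+O(L)$, and at all our integers $m$
$$|\rho(m)-1|=\frac{2|R-F_+|}{F_+-F_-}\leq\frac{4\eps}{1-2\eps}\leq5\eps .$$

Let $\kappa=5/L$, $m_1=\lceil m_0\rceil$ and $m_{j+1}=\lceil e^\kappa m_j\rceil$ for $j\geq1$. Since $m_0\geq L/3$, we have $m_j\leq m_0e^{8j/L}$. So at least $\lfloor\frac L{16}\ln\Lambda\rfloor$ of these integers lie in the interval. If their number exceeded $\deg\rho$, then Lemma \ref{poisson} with $\psi=1$ and $\eta=5\eps$, together with \eqref{gfacts}, would give
$$e^{-\pi^2L/10}\leq\min_jB_j\leq10e^{-L}(1+2\pi L/5).$$
This is false for large $L$, because $\pi^2<10$. Hence $2\deg R+O(L)\geq\frac L{16}\ln\Lambda$.
\end{proof}

\begin{corollary}
Let $L$ be large, $N\geq L^3$ and $0\leq\tau\leq\sqrt L$. The least degree of a rational bound with relative error $\eps$ on all tables with $\chi^2\geq\tau$ and $n\leq N$ is
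$$\Theta\big(L\ln\min\{L/\tau,\,N\}\big).$$
\end{corollary}

\begin{proof}
Let $\Lambda'=\min\{L/\tau,N\}\geq\sqrt L$. Since $\Lambda\geq(\Lambda')^{1/3}$, the lower bound follows from Theorem \ref{finite}. Every table with $n\leq N$ has $\chi^2\geq N^{-3}$, because $D\geq1$. So we can apply Theorem \ref{upper} with the threshold $\tau'=\max\{\tau,N^{-3}\}$, for which $L/\tau'\leq(\Lambda')^4$.
\end{proof}

For a fixed positive threshold, the order $L\ln L$ is thus already forced by data sets of at most $L^3$ rows. Without a threshold, the order is $L\ln N$.

\section{Conclusions}
\label{secconcl}

We have determined how accurately Fisher's $p_F$ can be bounded by its first term times a rational function of the counts. Above any fixed positive $\chi^2$-threshold, the accuracy can be made independent of the data size and the margins. The necessary and sufficient degree is asymptotically $\frac2{\pi^2}\ln\frac1\eps\ln\ln\frac1\eps$, and case distinctions do not lower this total. Without a threshold, the degree for a fixed small error grows logarithmically with the data size.

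The lower bounds restrict the degree, and hence the length of arithmetic formulas. They do not give the same bounds for the running time of programs that reuse intermediate values or call other functions. The constants in our $O(L)$ terms are large, so the construction shows what is attainable but is not meant for direct use in a rule search. Finding the best formulas of small degree remains open.

\begin{thebibliography}{ZLH22}

\bibitem[Abr26]{abraham} L.~Abraham. Fast exact $p$-values for tests on counts. arXiv:2612.32871, 2026.

\bibitem[Dur70]{duren} P.~L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.

\bibitem[GU13]{gasull} A.~Gasull and F.~Utzet. Approximating Mills ratio. arXiv:1307.3433, 2013.

\bibitem[Gon78]{gonchar} A.~A. Gonchar. On the speed of rational approximation of some analytic functions. \emph{Math. USSR-Sbornik}, 34:131--145, 1978.

\bibitem[H\"am14]{ham14} W.~H\"am\"al\"ainen. New tight approximations for Fisher's exact test. arXiv:1405.1250, 2014.

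\bibitem[H\"am16]{ham16} W.~H\"am\"al\"ainen. New upper bounds for tight and fast approximation of Fisher's exact test in dependency rule mining. \emph{Computational Statistics \& Data Analysis}, 93:469--482, 2016.

\bibitem[McK89]{mckay} B.~D. McKay. On Littlewood's estimate for the binomial distribution. \emph{Advances in Applied Probability}, 21:475--478, 1989.

\bibitem[New64]{newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Mathematical Journal}, 11:11--14, 1964.

\bibitem[Tem79]{temme} N.~M. Temme. The asymptotic expansion of the incomplete gamma functions. \emph{SIAM Journal on Mathematical Analysis}, 10:757--766, 1979.

\bibitem[ZLH22]{zhu} H.~Zhu, Z.~Li and M.~Hayashi. Nearly tight universal bounds for the binomial tail probabilities. arXiv:2211.01688, 2022.

\end{thebibliography}

\end{document}
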